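\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\su}{\mathfrak{su}}

\title{A short proof of exact controllability in projections\\ under the Lie--Galerkin condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boussa\"id, Caponigro and Chambrion proved that a quantum system switching between two Hamiltonians $H(0)$ and $H(1)$ is exactly controllable in projections if $H(0)$ has pure point spectrum, $H(1)-H(0)$ is bounded, and the Lie--Galerkin condition holds. We give a short, self-contained proof of this theorem. In place of the boundedness of $H(1)-H(0)$, the proof only needs the eigenbasis of $H(0)$ to lie in the domain of $H(1)$. It applies to every initial state, every orthogonal projection of finite rank, and every target whose projection has norm less than one.
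\end{abstract}

\section{Introduction}

\subsection{Control of linear quantum systems}

Let $\Hc$ be a separable, infinite-dimensional complex Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ linear in the second variable. A closed quantum system driven by a classical field $u$ obeys the Schr\"odinger equation
\begin{equation}\label{eq:LS}\tag{LS}
\partial_t\psi=-iH(u)\psi,\qquad \psi(0)=\psi_0,
\end{equation}
where the self-adjoint operator $H(u)$ may depend nonlinearly on $u$. One would like to choose $u:[0,T]\to\R$ so as to prescribe $\psi(T)$.

This cannot be done exactly on the whole unit sphere when $H(u)=H_0+uH_1$ with $H_1$ bounded \cite{BMS82,Tur00}. It can often be done approximately, by exciting the system at the spectral gaps of $H(0)$ \cite{CMSB09,Cha12}. A general criterion of this kind is the Lie--Galerkin condition of Boscain, Caponigro and Sigalotti \cite{BCS14}. One may also ask to prescribe finitely many coordinates of $\psi(T)$ exactly. This property, called exact controllability in projections, comes from the control of fluids \cite{AS05,Shi07}. Under the Lie--Galerkin condition, it was established for bilinear systems by Caponigro and Sigalotti \cite{CS18}. Boussa\"id, Caponigro and Chambrion \cite[Theorem~1]{BCC24} then obtained it for \eqref{eq:LS}, with controls in $\{0,1\}$, when $H(1)-H(0)$ is bounded.

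The proof in \cite{BCC24} takes a family of finite-dimensional motions, supplied by a normal controllability theorem, and approximates it by controls that depend continuously on the parameters of the family. To do so it passes to a bilinear system, imports the tracking result \cite[Proposition~4.1]{CS18}, converts the controls to bang-bang ones, and estimates the error through a second Galerkin truncation. Continuity of the propagator with respect to the control then allows a degree argument.

In this paper we show that no approximation depending on parameters is needed. The proof has two independent parts.
\begin{itemize}
\item The propagators are strongly dense in the unitary group (Theorem~\ref{thm:dense}). This follows from one time average and a first-order expansion.
\item A strongly dense semigroup that contains a non-scalar free evolution is exactly controllable in projections (Proposition~\ref{prop:exact}). We alternate finitely many \emph{fixed} propagators with periods of free evolution, and adjust only the lengths of these periods.
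\end{itemize}
The argument quotes no result from control theory. Besides the basic properties of unitary groups $e^{tX}$, it uses two textbook theorems. The first is Brouwer's: a continuous map of a closed Euclidean ball into itself has a fixed point. The second says that, for a closed subgroup $K$ of $U(n)$, the matrices $M$ with $e^{tM}\in K$ for all $t\in\R$ form a real Lie algebra, called the Lie algebra of $K$.

Several of the ideas are borrowed. For bilinear systems with controls in an interval, the density statement is \cite[Theorem~2.6]{BCS14}. Selecting a spectral gap by averaging is the method of \cite{CMSB09,Cha12,BCS14}, and enlarging a set of generators by conjugations and positive combinations goes back to \cite{JK81}. Reversing the free evolution by recurrence and working in the strong closure follows Bliss and Burgarth \cite{BB14} and Keyl \cite{Key18}. Lonigro \cite{Lon26} recently used the same approach for two-valued rank-one controls. The use of a topological argument to absorb approximation errors is taken from \cite{AS05,CS18,BCC24}. Finally, Proposition~\ref{prop:exact} is an infinite-dimensional relative of Smith's theorem that a dense subgroup of a simple Lie group of dimension greater than one is the whole group as soon as it contains an analytic arc \cite{Smi42}; see \cite[Section~4]{BGRS15} for its role in quantum control. Multiplying conjugates of one arc is a classical device in that setting. Our contribution is Proposition~\ref{prop:exact}, which we have not found in the literature, together with the direct proof of density.

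The ingredients are proved in Section~\ref{sec:semigroup} and assembled in Section~\ref{sec:proof}. Section~\ref{sec:example}, which is not needed for the proof, gives an example with an unbounded coupling.

\subsection{Framework and propagators}

\begin{assumption}\label{ass}
Both $H(0)$ and $H(1)$ are self-adjoint. There is an orthonormal basis $\Phi=(\phi_k)_{k\ge1}$ of $\Hc$ such that $H(0)\phi_k=\lambda_k\phi_k$ and $\phi_k\in D(H(1))$ for every $k$.
\end{assumption}

In \cite{BCC24}, $H(1)$ is a bounded perturbation of $H(0)$, so the requirement $\phi_k\in D(H(1))$ is automatic there.

Put $A_0=-iH(0)$ and $A_1=-iH(1)$. If $u:[0,T]\to\{0,1\}$ takes the values $u_1,\dots,u_p$ on consecutive intervals of lengths $\tau_1,\dots,\tau_p>0$, its propagator is
\[
\mathcal{Y}^u_T=e^{\tau_pA_{u_p}}\cdots e^{\tau_1A_{u_1}}.
\]
The set $\Sc$ of all these propagators is a subsemigroup of the unitary group $U(\Hc)$.

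\subsection{Notation}

Let $\Lc_n=\mathrm{span}\{\phi_1,\dots,\phi_n\}$ and let $\Pi_n$ be the orthogonal projection onto $\Lc_n$. Matrices of order $n$, in particular the elements of $U(n)$, $SU(n)$ and $\su(n)$, are regarded as operators on $\Lc_n$. For a linear map $Q$ with values in $\Hc$, defined at least on $\Lc_n$, we write
\[
\|Q\|_n=\sup\{\|Q\psi\| : \psi\in\Lc_n,\ \|\psi\|=1\}.
\]
Note that $Q\psi$ is not projected back onto $\Lc_n$.

The group $U(\Hc)$ always carries the strong topology. The sets $\{U:\|U-V\|_n<\varepsilon\}$ form a basis of neighbourhoods of $V$. Since $\|U\psi-V\chi\|\le\|\psi-\chi\|+\|(U-V)\chi\|$, the action of $U(\Hc)$ on $\Hc$ is jointly continuous, and hence so is multiplication. In particular, the closure $\Gc$ of $\Sc$ in $U(\Hc)$ is a semigroup.

\subsection{Main result}

Set $h_{lk}=\langle\phi_l,H(1)\phi_k\rangle$, so that $h_{kl}=\overline{h_{lk}}$, and
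\[
H_0^{(n)}=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\qquad H_1^{(n)}=(h_{lk})_{l,k=1}^n.
\]
For $\sigma\ge0$, the matrix
\[
\Ec_\sigma(H_1^{(n)})=\big(h_{lk}\,\delta_{\sigma,|\lambda_l-\lambda_k|}\big)_{l,k=1}^n
\]
keeps only the entries with spectral gap $\sigma$. Let $\Sigma_n=\{|\lambda_l-\lambda_k| : l,k\le n\}$. The gaps that do not couple $\Lc_n$ to its orthogonal complement form the set
\[
\Xi_n=\big\{\sigma\in\Sigma_n : h_{lk}\,\delta_{\sigma,|\lambda_l-\lambda_k|}=0 \text{ whenever } k\le n<l\big\}.
\]

\begin{definition}[\cite{BCS14,BCC24}]
Let $\Mc_n=\{iH_0^{(n)}\}\cup\{i\Ec_\sigma(H_1^{(n)}):\sigma\in\Xi_n\}$. System \eqref{eq:LS} satisfies the \emph{Lie--Galerkin condition} if there are arbitrarily large $n$ such that
\begin{equation}\label{eq:LG}
0\in\Xi_n\qquad\text{and}\qquad \mathrm{Lie}\,\Mc_n\supseteq\su(n).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
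Suppose that Assumption~\ref{ass} and the Lie--Galerkin condition hold. Let $P$ be an orthogonal projection of finite rank, and let $\psi_0,\psi_1\in\Hc$ be unit vectors with $\|P\psi_1\|<1$. Then there are $T>0$ and a piecewise constant control $u:[0,T]\to\{0,1\}$ such that
\[
P\,\mathcal{Y}^u_T\psi_0=P\psi_1.
\]
\end{theorem}

Theorem~1 of \cite{BCC24} is the special case where $H(1)-H(0)$ is bounded, $P=\Pi_N$, and $\psi_0,\psi_1\in\mathrm{span}(\Phi)$.

\section{The semigroup of propagators}\label{sec:semigroup}

The Lie--Galerkin condition enters the proof only through the following statement.

\begin{theorem}\label{thm:dense}
Under Assumption~\ref{ass} and the Lie--Galerkin condition, $\Gc=U(\Hc)$.
\end{theorem}

Sections~\ref{sec:products}--\ref{sec:tracking} prepare its proof, with Assumption~\ref{ass} in force. Section~\ref{sec:fixed} passes from density to exact controllability in projections.

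\subsection{Products of unitary operators}\label{sec:products}

Each of the next three elementary facts will be used twice.

\begin{lemma}\label{lem:products}
\begin{enumerate}
\item[(a)] If $g\in U(n)$, then $g^{-1}$ is a limit of positive powers of $g$.
\item[(b)] If $U,V\in U(\Hc)$ and $g,g'\in U(n)$, then $\|UV-gg'\|_n\le\|U-g\|_n+\|V-g'\|_n$.
\item[(c)] If $X_1,\dots,X_q$ are skew-adjoint and $\psi$ lies in all their domains, then
\[
e^{t_1X_1}\cdots e^{t_qX_q}\psi=\psi+\sum_{j=1}^q t_jX_j\psi+o(|t|)\qquad\text{as } t\to0 \text{ in }\R^q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By compactness there is a convergent subsequence $g^{k_j}$ with $k_{j+1}\ge k_j+2$. Then $g^{k_{j+1}-k_j-1}\to g^{-1}$.

(b) On $\Lc_n$ we have $UV-gg'=U(V-g')+(U-g)g'$, and $g'$ maps $\Lc_n$ isometrically onto itself.

(c) The left-hand side equals $\psi+\sum_j e^{t_1X_1}\cdots e^{t_{j-1}X_{j-1}}(e^{t_jX_j}\psi-\psi)$. Here $e^{t_jX_j}\psi-\psi=t_jX_j\psi+o(|t_j|)$, and the unitary operator in front tends strongly to the identity.
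\end{proof}

Let $s>0$. Applying (a) to the restriction of $e^{sA_0}$ to $\Lc_n$, for every $n$, shows that every neighbourhood of $e^{-sA_0}$ contains a positive power of $e^{sA_0}$. Thus $e^{-sA_0}\in\Gc$. The skew-adjoint operators
\[
\Theta(s)=e^{-sA_0}A_1e^{sA_0},
\]
whose domains contain $\Phi$, therefore satisfy
\begin{equation}\label{eq:conj}
e^{\tau\Theta(s)}=e^{-sA_0}e^{\tau A_1}e^{sA_0}\in\Gc\qquad\text{for all } s,\tau\ge0.
\end{equation}

\subsection{Selection of a spectral gap}

Fix $n$. Put $c_0=1$ and $c_\sigma=1/2$ for $\sigma>0$, and consider the skew-Hermitian matrices
\[
M_\sigma=-i\Ec_0(H_1^{(n)})-ic_\sigma\Ec_\sigma(H_1^{(n)}).
\]

\begin{lemma}\label{lem:average}
If $0,\sigma\in\Xi_n$ and $\varepsilon>0$, there are finitely many $a_j\ge0$ and $s_j\ge0$ such that
\[
\Big\|\sum_{j=1}^q a_j\Theta(s_j)-M_\sigma\Big\|_n<\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $k\le n$. The vector $\Theta(s)\phi_k=e^{-is\lambda_k}e^{-sA_0}A_1\phi_k$ depends continuously on $s$, and its $l$-th coordinate is $-ih_{lk}e^{is(\lambda_l-\lambda_k)}$. Hence
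\begin{equation}\label{eq:average}
\frac1T\int_0^T(1+\cos\sigma s)\,\Theta(s)\phi_k\,ds=-i\sum_{l\ge1}\mu_T(\lambda_l-\lambda_k)\,h_{lk}\,\phi_l,
\end{equation}
where
\[
\mu_T(\omega)=\frac1T\int_0^T(1+\cos\sigma s)e^{is\omega}\,ds\ \longrightarrow\ \delta_{0,|\omega|}+c_\sigma\delta_{\sigma,|\omega|}\qquad\text{as } T\to\infty.
\]
Since $|\mu_T|\le2$ and $\sum_l|h_{lk}|^2=\|H(1)\phi_k\|^2<\infty$, dominated convergence shows that the series in \eqref{eq:average} converges in $\Hc$ to its termwise limit. The terms of this limit with $l>n$ vanish because $0,\sigma\in\Xi_n$. The limit is therefore $M_\sigma\phi_k$.

Now take $T$ large and replace the integral by a sufficiently fine Riemann sum, the same for $k=1,\dots,n$. Its coefficients are nonnegative because $1+\cos\sigma s\ge0$.
\end{proof}

\subsection{Tracking of special unitary matrices}\label{sec:tracking}

Consider the matrices that the system can approximate on $\Lc_n$:
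\[
K_n=\Big\{g\in U(n) : \inf_{U\in\Gc}\|U-g\|_n=0\Big\}.
\]

\begin{lemma}\label{lem:tracking}
If $n$ satisfies \eqref{eq:LG}, then $SU(n)\subseteq K_n$.
\end{lemma}

\begin{proof}
The set $K_n$ is closed and contains the identity. It is stable under products by Lemma~\ref{lem:products}(b), and hence under inverses by Lemma~\ref{lem:products}(a). So it is a closed subgroup of $U(n)$. A matrix $M$ belongs to its Lie algebra $\mathfrak k$ as soon as $e^{tM}\in K_n$ for all $t>0$. The free evolution gives $-iH_0^{(n)}\in\mathfrak k$.

Let $\sigma\in\Xi_n$ and $\varepsilon>0$, and take $a_j,s_j$ from Lemma~\ref{lem:average}. By \eqref{eq:conj},
\[
U_\tau=e^{\tau a_1\Theta(s_1)}\cdots e^{\tau a_q\Theta(s_q)}\in\Gc\qquad\text{for }\tau\ge0.
\]
Lemma~\ref{lem:products}(c), applied to $\phi_1,\dots,\phi_n$, gives
\[
\|U_\tau-e^{\tau M_\sigma}\|_n=\tau\Big\|\sum_j a_j\Theta(s_j)-M_\sigma\Big\|_n+o(\tau)\le\tau\varepsilon
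\]
for small $\tau>0$. Given $t>0$, take $\tau=t/p$ with $p$ a large integer. Lemma~\ref{lem:products}(b) then yields
\[
\|U_\tau^{\,p}-e^{tM_\sigma}\|_n\le p\tau\varepsilon=t\varepsilon.
\]
As $\varepsilon$ is arbitrary, $e^{tM_\sigma}\in K_n$. Thus $M_\sigma\in\mathfrak k$ for every $\sigma\in\Xi_n$.

Since $i\Ec_\sigma(H_1^{(n)})=c_\sigma^{-1}(\frac12M_0-M_\sigma)$, the Lie algebra $\mathfrak k$ contains $\Mc_n$, and hence $\su(n)$. Finally, $SU(n)=\exp\su(n)\subseteq K_n$.
\end{proof}

\subsection{A fixed point argument}\label{sec:fixed}

The next statement involves neither the basis $\Phi$ nor the nature of the spectrum.

\begin{proposition}\label{prop:exact}
Let $A$ be a skew-adjoint operator that is not a multiple of the identity. Let $S$ be a dense subsemigroup of $U(\Hc)$ containing $e^{tA}$ for all $t>0$. Let $P$ be an orthogonal projection of finite rank, and let $\psi_0,\psi_1$ be unit vectors with $\|P\psi_1\|<1$. Then $PU\psi_0=P\psi_1$ for some $U\in S$.
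\end{proposition}

\begin{proof}
Let $E=P\Hc$ and $d=\dim_\R E$. We may assume $d>0$.

\smallskip
\emph{Step 1: the conjugates of $A$ move $P\psi_1$ in every direction.}
Let $\mathcal X$ be the set of operators $VAV^{-1}$, with $V\in U(\Hc)$, whose domain contains $\psi_1$. As $A$ is not scalar, some unit vector $x\in D(A)$ is not an eigenvector. Write $Ax=\alpha x+y$ with $y\perp x$ and $y\neq0$. For any $z\perp\psi_1$ with $\|z\|=\|y\|$, there is a unitary $V$ with $Vx=\psi_1$ and $Vy=z$, and then
\[
VAV^{-1}\psi_1=\alpha\psi_1+z.
\]
Doing the same for $-z$ and subtracting, we see that the real span of $\{X\psi_1:X\in\mathcal X\}$ contains $\psi_1^\perp$.

Moreover, $P(\psi_1^\perp)=E$. Indeed, a vector of $E$ orthogonal to $P(\psi_1^\perp)$ is orthogonal to $\psi_1^\perp$. It therefore lies in $E\cap\C\psi_1$, which is $\{0\}$ because $\|P\psi_1\|<1$.

We can thus choose $X_j=V_jAV_j^{-1}\in\mathcal X$, $j=1,\dots,d$, such that the vectors $PX_j\psi_1$ form a real basis of $E$. We use this basis to identify $E$ with $\R^d$, and write $|\cdot|$ for the Euclidean norm of $\R^d$.

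\smallskip
\emph{Step 2: adjusting the periods of free evolution.}
For $t\in\R^d$ and $R=(R_0,\dots,R_d)\in U(\Hc)^{d+1}$, set
\[
U(t,R)=R_0\,e^{(1+t_1)A}R_1\cdots e^{(1+t_d)A}R_d,\qquad F(t,R)=PU(t,R)\psi_0-P\psi_1.
\]
The map $F$ is jointly continuous, with values in $E=\R^d$. Choose a unitary $V_{d+1}$ with $V_{d+1}\psi_0=\psi_1$, and define $\hat R$ by
\[
\hat R_0=V_1,\qquad \hat R_j=e^{-A}V_j^{-1}V_{j+1}\quad(1\le j\le d).
\]
Then $U(t,\hat R)\psi_0=e^{t_1X_1}\cdots e^{t_dX_d}\psi_1$, so $F(t,\hat R)=t+o(|t|)$ by Lemma~\ref{lem:products}(c). Hence we can fix $r\in(0,1)$ such that
\begin{equation}\label{eq:ball}
\max_{|t|\le r}|t-F(t,R)|<r
\end{equation}
holds for $R=\hat R$.

Since $F$ is continuous and the ball $\{|t|\le r\}$ is compact, \eqref{eq:ball} is an open condition on $R$. By density it holds for some $R\in S^{d+1}$. For this $R$, the continuous map $t\mapsto t-F(t,R)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $t$, which means that $F(t,R)=0$. All the times $1+t_j$ are positive, so $U(t,R)\in S$.
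\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $V\in U(\Hc)$, $m\ge1$ and $\varepsilon>0$. As $n\to\infty$, the vectors $\Pi_nV\phi_1,\dots,\Pi_nV\phi_m$ converge to the orthonormal family $V\phi_1,\dots,V\phi_m$. So does their Gram--Schmidt orthonormalization, which is defined for large $n$. When $n>m$, any $m$ orthonormal vectors of $\Lc_n$ are the first $m$ columns of a matrix in $SU(n)$, because the phase of the last column can be used to fix the determinant.

Hence there are $n>m$ satisfying \eqref{eq:LG} and $g\in SU(n)$ with $\|g-V\|_m<\varepsilon$. Lemma~\ref{lem:tracking} provides $U\in\Gc$ with $\|U-g\|_n<\varepsilon$, and then $\|U-V\|_m<2\varepsilon$. Since $\Gc$ is closed, $V\in\Gc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:dense}, $\Sc$ is dense in $U(\Hc)$. If $A_0$ were a multiple of the identity, $\Sc$ would be commutative, and so would its closure $U(\Hc)$, which is false. Proposition~\ref{prop:exact} therefore applies with $A=A_0$ and $S=\Sc$. It gives a propagator $\mathcal Y^u_T\in\Sc$ with $P\,\mathcal Y^u_T\psi_0=P\psi_1$.
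\end{proof}

\section{Control of a potential well with a polarizability term}\label{sec:example}

On $\Hc=L^2((0,\pi),\C)$, consider
\begin{equation}\label{eq:well}
H(u)=-\partial_x^2+uW_1(x)+u^2W_2(x)
\end{equation}
with Dirichlet boundary conditions and real potentials $W_1,W_2\in L^2(0,\pi)$. By the Kato--Rellich theorem, $H(0)$ and $H(1)$ are self-adjoint on $H^2\cap H^1_0$. So Assumption~\ref{ass} holds with $\phi_k=\sqrt{2/\pi}\,\sin kx$ and $\lambda_k=k^2$.

\begin{corollary}
If $\langle\phi_k,(W_1+W_2)\phi_{k+1}\rangle\ne0$ for every $k\ge1$, the conclusion of Theorem~\ref{thm:main} holds for \eqref{eq:well}.
\end{corollary}

\begin{proof}
We check \eqref{eq:LG} for every $n\ge2$, following \cite[Section~2.5]{BCS14}. If $j\le n<l$, then $l^2-j^2\ge2n+1$. Hence $\Xi_n$ contains $0$ and the gaps $2k+1$ for $1\le k<n$.

Regard $\su(k)$ as the upper left block of $\su(n)$. Suppose that $\su(k)\subseteq\mathrm{Lie}\,\Mc_n$ for some $k<n$, which is trivially true for $k=1$. The equation $l^2-j^2=2k+1$ forces $(j,l)=(k,k+1)$ or $l\le k$. Subtracting an element of $\su(k)$ from $i\Ec_{2k+1}(H_1^{(n)})$, we thus obtain $Z\in\mathrm{Lie}\,\Mc_n$ whose nonzero entries are exactly those in positions $(k,k+1)$ and $(k+1,k)$. The matrices $Z$ and $[iH_0^{(n)},Z]$ generate the copy of $\su(2)$ acting on $\phi_k,\phi_{k+1}$. Together with $\su(k)$, this copy generates $\su(k+1)$. By induction, $\su(n)\subseteq\mathrm{Lie}\,\Mc_n$.
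\end{proof}

For example, take $W_1+W_2=-\log(2\sin(x/2))=\sum_{m\ge1}m^{-1}\cos mx$. The scalar products above equal $k/(2k+1)$, so the corollary applies although $H(1)-H(0)$ is unbounded.

\section{Conclusions and perspectives}

In \cite{BCC24}, the boundedness of $H(1)-H(0)$ serves mainly to make the propagator continuous with respect to the control, and the authors single it out as a strong restriction. Here the fixed point argument varies only $d=2\,\mathrm{rank}\,P$ periods of free evolution. The strong continuity of $e^{tA_0}$ is then enough, and the restriction disappears.

Proposition~\ref{prop:exact} can be combined with any other criterion for strong density, provided that the zero control is admissible and the free Hamiltonian is not scalar. Examples are the multi-input criterion \cite[Theorem~2.6]{BCS14} and the rank-one criterion \cite[Theorem~1]{Lon26}.

The proof is qualitative. It relies on recurrence, and we obtain no estimate of the control time or of the number of switches. It would be interesting to find such estimates for specific spectra.

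\begin{thebibliography}{CMSB09}

\bibitem[AS05]{AS05}
A.~A. Agrachev and A.~V. Sarychev.
Navier--Stokes equations: controllability by means of low modes forcing.
\emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem[BB14]{BB14}
R.~S. Bliss and D.~Burgarth.
Quantum control of infinite-dimensional many-body systems.
\emph{Phys. Rev. A} 89 (2014), 032309.

\bibitem[BCC24]{BCC24}
N.~Boussa\"id, M.~Caponigro, and T.~Chambrion.
On the controllability in projections for linear quantum systems.
arXiv:2404.08290, 2024.

\bibitem[BCS14]{BCS14}
U.~Boscain, M.~Caponigro, and M.~Sigalotti.
Multi-input Schr\"odinger equation: controllability, tracking, and application to the quantum angular momentum.
\emph{J. Differential Equations} 256 (2014), 3524--3551. Numbering as in arXiv:1302.4173.

\bibitem[BGRS15]{BGRS15}
U.~Boscain, J.-P. Gauthier, F.~Rossi, and M.~Sigalotti.
Approximate controllability, exact controllability, and conical eigenvalue intersections for quantum mechanical systems.
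\emph{Comm. Math. Phys.} 333 (2015), 1225--1239.

\bibitem[BMS82]{BMS82}
J.~M. Ball, J.~E. Marsden, and M.~Slemrod.
Controllability for distributed bilinear systems.
\emph{SIAM J. Control Optim.} 20 (1982), 575--597.

\bibitem[Cha12]{Cha12}
T.~Chambrion.
Periodic excitations of bilinear quantum systems.
\emph{Automatica} 48 (2012), 2040--2046.

\bibitem[CMSB09]{CMSB09}
T.~Chambrion, P.~Mason, M.~Sigalotti, and U.~Boscain.
Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 329--349.

\bibitem[CS18]{CS18}
M.~Caponigro and M.~Sigalotti.
Exact controllability in projections of the bilinear Schr\"odinger equation.
\emph{SIAM J. Control Optim.} 56 (2018), 2901--2920.

\bibitem[JK81]{JK81}
V.~Jurdjevic and I.~Kupka.
Control systems on semi-simple Lie groups and their homogeneous spaces.
\emph{Ann. Inst. Fourier} 31 (1981), no.~4, 151--179.

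\bibitem[Key18]{Key18}
M.~Keyl.
Quantum control in infinite dimensions and Banach--Lie algebras: pure point spectrum.
arXiv:1812.09211, 2018.

\bibitem[Lon26]{Lon26}
D.~Lonigro.
Rank-one quantum control in infinite dimensions with application to closed waveguides.
arXiv:2612.48969.

\bibitem[Shi07]{Shi07}
A.~Shirikyan.
Exact controllability in projections for three-dimensional Navier--Stokes equations.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24 (2007), 521--537.

\bibitem[Smi42]{Smi42}
P.~A. Smith.
Everywhere dense subgroups of Lie groups.
\emph{Bull. Amer. Math. Soc.} 48 (1942), 309--312.

\bibitem[Tur00]{Tur00}
G.~Turinici.
On the controllability of bilinear quantum systems.
In \emph{Mathematical Models and Methods for Ab Initio Quantum Chemistry}, Lecture Notes in Chemistry 74, Springer, 2000.

\end{thebibliography}

\end{document}
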